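\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\title{Efficient and Calibrated Distributed Bayesian Inference\\
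in Regular Models with Unknown Network and Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that agents who pool beliefs geometrically can be asymptotically
efficient and calibrated without knowing their network or how their
observations depend on one another. Each agent measures the echo of its own data
in its later beliefs and adjusts its evidence until the echo vanishes. Only
beliefs are exchanged. We assume a fixed number of agents, smooth and correctly
specified marginal models that together identify a parameter in a compact set,
observations that are i.i.d.\ in time, and any dependence across agents that has
finite information. Under these conditions we prove a Bernstein--von Mises
theorem in which the covariance of every belief matches the sampling covariance
of its mean. For a universal version of the rule, and joint laws that dominate
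the product of their marginals, this covariance is the semiparametric efficiency
bound for a statistician who sees all the raw data and knows only the marginal
models. For other joint laws it is a minimax lower bound over every
neighborhood. The network may be any fixed, strongly connected, aperiodic
directed graph or, after damping, any i.i.d.\ sequence of directed graphs that is
strongly connected on average. When the agents are independent, one self-tuned
learning rate per agent makes every belief merge with the centralized posterior.
\end{abstract}

\section{Introduction}

Sensor arrays, federated systems and social networks collect data at many sites,
and no site sees the whole sample. A standard way to do Bayesian inference in
such a system is to let each agent average its neighbors' beliefs geometrically
and multiply the result by the likelihood of its newest observation. This
\emph{distributed Bayes rule} descends from the opinion pooling of
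\citet{DeGroot}. It has an axiomatic foundation \citep{Molavi} and is consistent
under weak conditions \citep{Rad,Nedic,Lalitha}. \citet{WuUribe} gave a
Bernstein--von Mises (BvM) theorem for it and studied how its statistical
efficiency depends on the network. They list frequentist coverage,
agent-specific likelihood weights and random graphs among the open directions.

A Gaussian limit does not make the rule efficient or calibrated. The data of
agent $j$ enter every belief with a weight $\pi_j$ that is set by the agent's
position in the network, and dependence between agents is ignored. Even for $m$
independent agents with symmetric weights, credible sets are too wide by the
factor $\sqrt m$ (Proposition~\ref{prop:fixed}). With dependent observations,
the variance of the estimate can exceed the attainable variance by an
arbitrarily large factor, for every fixed weighting of the likelihoods
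(Section~\ref{sec:nonlinear}).

In signal processing, the known remedies use extra knowledge or extra messages.
\citet{Bordignon} raise each likelihood to an agent-specific power. With the
powers $1/\pi_j$, independent agents match the centralized error exponent for
finitely many hypotheses; see \citet{Scala} for an account and a finer
comparison. The weights $\pi_j$ can be learned by a separate $m$-dimensional
consensus among labeled agents \citep{Mai}. \citet{Kar} attain the centralized
Fisher information by running three coupled recursions, for independent
exponential family observations on undirected graphs. When correlations are
unknown, the usual tool is covariance intersection \citep{Julier}, which is
conservative by design.

In economics, the distortion caused by the weights $\pi_j$ is called persuasion
bias \citep{DeMarzo}. Fully Bayesian agents with Gaussian signals avoid it when
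they know the network \citep{Mossel}. Agents who reason only about their own
neighborhoods avoid it on special tree-like networks \citep{LiTan}.

In statistics, estimation from parametric marginals with unspecified dependence
has been studied for centralized data. \citet{Prokhorov} combine the marginal
scores optimally. \citet{Medovikov} reach the semiparametric bound by fitting a
smooth $m$-variate copula density. Both methods use the joint observations,
which no agent in a network sees.

\emph{Can agents who know only their own marginal models, and who only pool
beliefs, do as well as a statistician who holds all the data?} For regular,
correctly specified models and a fixed number of agents, we show that
asymptotically they can. The answer rests on two observations. First, the
efficient score $g_*$ of the central statistician is a limit of sums of functions
of single observations $X^j$, and geometric pooling computes such sums. Among
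these limits, $g_*$ is singled out by the $m$ equations
\begin{equation}\label{eq:intro}
\E[g_*\mid X^j]=s^j(X^j),\qquad j=1,\dots,m,
\end{equation}
where $s^j$ is the marginal score of agent $j$. Second, agent $j$ can measure the
error in the $j$th equation alone. It subtracts its own scores from the revision
of its belief and correlates the remainder with its own data. We call this
correlation the \emph{echo}. \emph{When every agent reduces its own echo, the
network performs stochastic gradient descent on the squared distance between the
pooled score and $g_*$.} The unknown weights $\pi_j$ affect only the metric of the
descent.

Our tools have classical sources. Projections on sums of marginal function
spaces appear in \citet{Breiman} and, for efficiency with known marginals, in
\citet{BRW}. Local orthogonality conditions also drive information aggregation
in networks of learners who all observe a common label \citep{Kearns,Bateni}.
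Our use of a preliminary estimate follows Le Cam's one-step method, and our
descent inequality is the regret argument of \citet{Zinkevich}. To our knowledge,
the echo mechanism and the resulting BvM theorem are new. We make no claim about
bit complexity, since a density could in principle be used to encode raw data.
The point of the result is that geometric pooling suffices: no agent does
anything with a neighbor's belief except average it.

\begin{table}[htbp]
\caption{Table of Notation}
\centering
\begin{tabular}{rcl}
\toprule
$\bP_0$, $\bP^j_\theta$ & $\triangleq$ & joint law of one round of data, marginal model of agent $j$,\\
$\bP f$ & $\triangleq$ & integral of $f$ with respect to $\bP$,\\
$\ell^j_\theta$, $s^j_\theta$ & $\triangleq$ & log-likelihood and score of agent $j$,\\
$P^j_t$, $p^j_t$ & $\triangleq$ & belief of agent $j$ at time $t$ and its density,\\
$A_t$, $\pi$ & $\triangleq$ & matrix of pooling weights, vector of long-run influences,\\
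$g_*$, $I_*$ & $\triangleq$ & efficient score and information,\\
$|\cdot|$ & $\triangleq$ & Euclidean or Hilbert--Schmidt norm,\\
$c$, $C$ & $\triangleq$ & positive constants that may change from line to line.\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} defines the rules and Section~\ref{sec:assumptions}
lists the assumptions. Section~\ref{sec:consistency} proves consistency.
Section~\ref{sec:bvm} contains the main result (Theorem~\ref{thm:main}) and its
scalar version for independent agents (Theorem~\ref{thm:scalar}).
Section~\ref{sec:efficiency} gives the matching lower bounds
(Theorem~\ref{thm:lower}). Section~\ref{sec:graphs} treats random graphs,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion}
discusses limitations. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distributed Bayesian Inference}

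There are $m$ agents and a common parameter set $\Theta\subset\R^d$. The vectors
$X_t=(X^1_t,\dots,X^m_t)$, $t\ge1$, are i.i.d.\ with law $\bP_0$ on a product of
standard Borel spaces. Their coordinates may be dependent. Agent $j$ observes
$X^j_t$ and knows only its own model $\{\bP^j_\theta:\theta\in\Theta\}$, which has
log-densities $\ell^j_\theta$ and scores $s^j_\theta=\nabla\ell^j_\theta$.

Let $A_t$ be a row-stochastic matrix, with $[A_t]_{ji}>0$ only if agent $j$ hears
agent $i$ at time $t$. Starting from priors $p^j_0$, the agents update by
\begin{equation}\label{eq:rule}
p^j_t(\theta)\propto\exp\{h^j_t(\theta)\}\prod_{i=1}^m p^i_{t-1}(\theta)^{[A_t]_{ji}}.
\end{equation}
We call $h^j_t$ the \emph{evidence} of agent $j$. The distributed Bayes rule takes
$h^j_t(\theta)=\ell^j_\theta(X^j_t)$. Put $\Phi_{t,k}=A_t\cdots A_{k+1}$,
$\Phi_{t,t}=I$ and $h^i_0=\log p^i_0$. Then
\begin{equation}\label{eq:unroll}
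\log p^j_t(\theta)=\text{const}+\sum_{k=0}^t\sum_{i=1}^m[\Phi_{t,k}]_{ji}\,h^i_k(\theta).
\end{equation}

\subsection{Echo-Cancelling Rules}

We keep \eqref{eq:rule} and let each agent tune its evidence. Let
$T_n=n(n+1)/2$, and divide time into blocks $\cT_n=\{T_{n-1}+1,\dots,T_n\}$ of
length $n$. Fix a nondecreasing sequence $1\le R_n\to\infty$ with
$\log R_n=o(\log n)$. At the start of block $n$, agent $j$ computes from its belief
a point $a=a^j_n\in\Theta$, its \emph{anchor}. At the end of the block it computes
\begin{equation}\label{eq:y}
y^j_n=\nabla\log p^j_{T_n}(a)-\nabla\log p^j_{T_{n-1}}(a)-\sum_{t\in\cT_n}s^j_a(X^j_t).
\end{equation}
This is the part of its belief revision that its own data, counted once, do not
explain.

\paragraph{Rule I (one learning rate).} The anchor is the mean of
$p^j_{T_{n-1}}$. During block $n$ the evidence is
$h^j_t(\theta)=\eta^j_n\ell^j_\theta(X^j_t)$, where $\eta^j_1=1$ and
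\begin{equation}\label{eq:ruleI}
\eta^j_{n+1}=\proj_{[1,R_{n+1}]}\Big(\eta^j_n-n^{-3/2}\,(y^j_n)^T\sum_{t\in\cT_n}s^j_a(X^j_t)\Big).
\end{equation}
The agent lowers its rate when what it hears repeats its own data, and raises it
when what it hears cancels them.

\paragraph{Rule II (general dependence).} Agent $j$ fixes a sequence
$\psi^j=(\psi^j_1,\psi^j_2,\dots)$ of measurable \emph{features} of its
observation, with $\sum_l(\psi^j_l)^2\le1$. The choice $\psi^j=0$ is allowed. Define
the column vector and the matrix
\[
\phi^j_a=\big(s^j_a,\ \psi^j-\bP^j_a\psi^j\big),\qquad
\Gamma^j_a=\bP^j_a\big[\phi^j_a(s^j_a)^T\big].
\]
Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|v|\le1$ and equal to $0$ for
$|v|\ge2$. Put $r_n=n^{-9/10}$ and $\beta_n=n^{-4/5}$. The anchor is the mean of the
density proportional to $(p^j_{T_{n-1}})^{\beta_n}$. During block $n$ the evidence is
$h^j_t(\theta)=\ell^j_\theta(X^j_t)+\omega^j_t(\theta)$, where
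\begin{equation}\label{eq:omega}
\omega^j_t(\theta)=\chi\Big(\frac{\theta-a}{r_n}\Big)\,(\theta-a)^TB^j_n
\Big\{\phi^j_a(X^j_t)-\tfrac12\Gamma^j_a(\theta-a)\Big\}.
\end{equation}
The matrix $B^j_n$ has $d$ rows. It starts at $B^j_1=0$ and is updated by
\begin{equation}\label{eq:ruleII}
B^j_{n+1}=\proj_{\{|B|\le R_{n+1}\}}\Big(B^j_n-n^{-3/2}\,y^j_n\sum_{t\in\cT_n}\phi^j_a(X^j_t)^T\Big).
\end{equation}

At the anchor, the correction \eqref{eq:omega} changes the agent's score from
$s^j_a$ to $s^j_a+B^j_n\phi^j_a$. Efficiency can require negative weights, which
could destroy identifiability if they acted on all of $\Theta$. The cutoff confines
them to a small ball, and the flattening by $\beta_n$ makes the anchor insensitive
to that ball.

Both rules use only a common clock and the agent's own model, data and belief.
The agents need no labels, and they do not know $m$.

\section{Assumptions}\label{sec:assumptions}

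The assumptions concern the graph, the marginal models, the priors and the
dependence. We drop the subscript $\theta_0$ from $s^j$, $\phi^j$ and $\Gamma^j$,
and write $V^j=\bP_0[s^j(s^j)^T]$. For matrices, $\|\cdot\|_\infty$ is the largest
absolute row sum.

\begin{assumption}[Graph]\label{as:graph}
The sequence $(A_t)$ is independent of the data. There are a probability vector
$\pi$ with positive entries and a number $\kappa>0$ such that, almost surely, for
some $C<\infty$,
\[
\|\Phi_{t,k}-\ones\pi^T\|_\infty\le Ck^{-\kappa}\qquad
\text{whenever }k\ge1\text{ and }t-k\ge t^{1/4}.
\]
\end{assumption}

By the Perron--Frobenius theorem, this holds for every fixed irreducible and
aperiodic matrix, symmetric or not. We take $\kappa\le1/10$ without loss of
generality, and we condition on $(A_t)$ throughout. Convergence in probability and
in distribution then hold unconditionally as well.

\begin{assumption}[Regularity]\label{as:reg}
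\leavevmode
\begin{enumerate}[(a)]
\item $\Theta$ is compact and convex, $\theta_0$ is an interior point, and the $j$th
marginal of $\bP_0$ is $\bP^j_{\theta_0}$.
\item For every $x$, the map $\theta\mapsto\ell^j_\theta(x)$ is finite and three
times continuously differentiable on $\Theta$. Its derivatives of orders one to
three are bounded by a function $M^j(x)\ge1$ with
$\sup_\theta\bP^j_\theta(M^j)^q<\infty$ for all $q$.
\item If $\bP^j_\theta=\bP^j_{\theta_0}$ for all $j$, then $\theta=\theta_0$. The
matrix $\sum_jV^j$ is nonsingular.
\end{enumerate}
\end{assumption}

No single agent needs to identify $\theta_0$, and each $V^j$ may be singular. We
put $V=\sum_j\pi_jV^j$, which is positive definite.

\begin{assumption}[Priors]\label{as:prior}
Each $p^j_0$ is positive and continuously differentiable on $\Theta$.
\end{assumption}

\begin{assumption}[Finite Information]\label{as:info}
There is $g\in L^2(\bP_0)^d$ with $\E[g\mid X^j]=s^j(X^j)$ for every $j$.
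\end{assumption}

Call a family $(Q_\theta)$, defined for $\theta$ near $\theta_0$, a \emph{joint
model} if $Q_\theta$ has marginals $\bP^j_\theta$, $Q_{\theta_0}=\bP_0$, and the
family is differentiable in quadratic mean at $\theta_0$. The score of a marginal
is the conditional expectation of the joint score \citep[Section~25.5.2]{vdV}.
So Assumption~\ref{as:info} holds whenever some joint model exists. The agents need
not know it, and no smoothness of a copula is required.

Let $\cS$ be the closed linear span in $L^2(\bP_0)$ of the coordinates of
$\phi^1(X^1),\dots,\phi^m(X^m)$. Let $g_*$ be the coordinatewise projection of $g$ on
$\cS$, and put $I_*=\bP_0[g_*g_*^T]$. Then $g_*$ is the only element of $\cS^d$ with
\begin{equation}\label{eq:orth}
\bP_0\big[(g_*-s^j)(\phi^j)^T\big]=0,\qquad j=1,\dots,m.
\end{equation}
It depends neither on the choice of $g$ nor on the network. By \eqref{eq:orth}, the
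covariance of $g_*-s^j$ is $I_*-V^j$. Therefore
\begin{equation}\label{eq:dominate}
I_*\succeq V^j\ \text{ for all }j,\qquad\text{and hence}\qquad I_*\succeq V.
\end{equation}

The features are \emph{complete} if, for each $j$, the functions $\psi^j_l$ and the
constants span a dense subspace of $L^2(\bP^j_{\theta_0})$. In that case
\eqref{eq:orth} is equivalent to \eqref{eq:intro}. A universal complete choice is
$\psi^j_l=2^{-l}1_{E_l}$, where $(E_l)$ lists a countable algebra that generates the
$\sigma$-field.

For Rule I we use a stronger condition, which covers independent agents and
duplicated data.

\begin{assumption}[Independent Sources]\label{as:groups}
The agents are partitioned into groups, which they need not know. Agents in one
group have the same observations and the same model. Different groups have
independent observations.
\end{assumption}

Then Assumption~\ref{as:info} holds, and $g_*$ is the sum of one score from each
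group.

\section{Posterior Consistency}\label{sec:consistency}

The beliefs, anchors and tuning parameters form a feedback loop. This section
shows that the loop is stable. The argument uses only that the tuning parameters
are set at the start of each block and stay in their prescribed ranges.

For random variables $Y$ indexed by a block $n$, or by a time in that block, write
$Y\prec b$ or $Y=O_\prec(b)$ if
\[
(\E|Y|^q)^{1/q}\le C_{q,\epsilon}\,n^\epsilon b\qquad
\text{for all }q\ge1,\ \epsilon>0,
\]
uniformly in all indices. In particular $R_n\prec1$ and $M^i(X^i_k)\prec1$.

Fix an agent $j$ and a time $t$ in block $N$, so that $t\asymp N^2$. Write
$w^i_k=[\Phi_{t,k}]_{ji}$. A sum $\sum_{k,i}$ runs over $1\le k\le t$ and
$1\le i\le m$. Inside any sum over $k$, the letter $n$ denotes the block that
contains $k$. Set $\omega=0$ under Rule I and $\eta=1$ under Rule II. By
\eqref{eq:unroll},
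\[
\log p^j_t(\theta_0+v)=\text{const}+\Lambda(v)+K(v),\qquad
K(v)=\sum_{k,i}w^i_k\,\omega^i_k(\theta_0+v),
\]
where $\Lambda$ collects the priors and the likelihood terms and $\Lambda(0)=0$.
Here $v$ ranges over $\Theta-\theta_0$. Define
\[
Z=\sum_{k,i}w^i_k\eta^i_n s^i(X^i_k),\qquad H=\sum_{k,i}w^i_k\eta^i_nV^i,\qquad
e^i_n=a^i_n-\theta_0,\qquad J^i_n=B^i_n\Gamma^i .
\]
The next three lemmas hold under Assumptions~\ref{as:graph}--\ref{as:prior}.

\begin{lemma}[Likelihood Part]\label{lem:lik}
We have $Z\prec N$. There is $\zeta\prec1$ such that, for all $v$,
\begin{align}
\big|\Lambda(v)-v^TZ+\tfrac12v^THv\big|&\le\zeta\,(|v|+N^2|v|^3),\label{eq:local}\\
\Lambda(v)&\le\zeta-cN^2|v|^2.\label{eq:global}
\end{align}
\end{lemma}

\begin{lemma}[Correction Part]\label{lem:corr}
Under Rule II, suppose that $e^i_n\prec n^{-\gamma}$ for all $i$, where
$0\le\gamma\le1$. Then
\begin{equation}\label{eq:K}
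\sup_v\Big|K(v)+\frac12\sum_{k,i}w^i_k\,\chi(v/r_n)\,v^TJ^i_nv\Big|\prec N^{11/10-\gamma}.
\end{equation}
Consequently $\sup|K|\prec N^{11/10-\gamma}+N^{1/5}$.
\end{lemma}

\begin{lemma}[Anchors]\label{lem:anchor}
Under either rule, $e^i_n\prec n^{-1}$. Under Rule II, moreover,
$e^i_n=\bar e_n+O_\prec(n^{-1-\kappa})$, where $\bar e_n$ does not depend on $i$ and
$\E|\bar e_n|^2\le Cn^{-2}$.
\end{lemma}

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{as:graph}--\ref{as:prior} hold. Under either rule and for
every $j$,
\[
\int|\theta-\theta_0|\,dP^j_t(\theta)\prec t^{-9/20},
\]
and this integral tends to zero almost surely.
\end{theorem}

The proofs are in Appendix~\ref{app:cons}. Theorem~\ref{thm:cons} places no
condition on the dependence. The next section improves its rate to $t^{-1/2}$ under
Assumption~\ref{as:info} for Rule II and Assumption~\ref{as:groups} for Rule I.

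\section{Asymptotic Normality}\label{sec:bvm}

Let $\hat\theta^j_t$ and $\hat\Sigma^j_t$ be the mean and covariance of $P^j_t$. We
first record what happens without tuning. For unit rates, the next statement is a
variant of the results of \citet{Rad} on the estimate and of \citet{WuUribe} on
the belief.

\begin{proposition}[Fixed Rates]\label{prop:fixed}
Let Assumptions~\ref{as:graph}--\ref{as:prior} hold, and let
$h^j_t(\theta)=\eta^j\ell^j_\theta(X^j_t)$ with constants $\eta^j\ge1$. Put
$V_\eta=\sum_i\pi_i\eta^iV^i$ and $\Omega_\eta=\mathrm{Cov}(\sum_i\pi_i\eta^is^i)$.
Then
\[
\big\|P^j_t-\cN(\hat\theta^j_t,(tV_\eta)^{-1})\big\|_{\TV}\pto0,\qquad
\sqrt t(\hat\theta^j_t-\theta_0)\dto\cN(0,V_\eta^{-1}\Omega_\eta V_\eta^{-1}).
\]
\end{proposition}

For independent agents with uniform $\pi$ and a common rate $\eta$, we get
$\Omega_\eta=(\eta/m)V_\eta$. The belief covariance is then $m/\eta$ times the
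sampling covariance, so no fixed rate is calibrated for two network sizes.

The key lemma says that echo cancellation finds the efficient score. Put
$f^i_n=\eta^i_ns^i$ under Rule I and $f^i_n=s^i+B^i_n\phi^i$ under Rule II. The
pooled score in block $n$ and its squared distance from $g_*$ are
\[
g_n(x)=\sum_{i=1}^m\pi_if^i_n(x^i),\qquad D_n^2=\bP_0|g_n-g_*|^2 .
\]
The integral is taken with the tuning parameters held fixed, so $D_n$ is random.

\begin{lemma}[Echo Cancellation]\label{lem:echo}
Let Assumptions~\ref{as:graph}--\ref{as:prior} hold. Suppose that the agents use
Rule II under Assumption~\ref{as:info}, or Rule I under
Assumption~\ref{as:groups}. Then $N^{-1}\sum_{n\le N}\E D_n^2\to0$.
\end{lemma}

The matrices $B^i_n$ need not converge, because $g_*$ may be only a limit of
additive functions. We can now state the main result.

\begin{theorem}[BvM under Unknown Dependence]\label{thm:main}
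Let Assumptions~\ref{as:graph}--\ref{as:info} hold, and let the agents use Rule II.
For every agent $j$,
\begin{equation}\label{eq:bvm}
\big\|P^j_t-\cN(\hat\theta^j_t,(tI_*)^{-1})\big\|_{\TV}\pto0,\qquad
t\hat\Sigma^j_t\pto I_*^{-1},
\end{equation}
and
\begin{equation}\label{eq:linear}
\sqrt t(\hat\theta^j_t-\theta_0)=\frac1{\sqrt t}\sum_{k=1}^tI_*^{-1}g_*(X_k)+o_P(1)
\dto\cN(0,I_*^{-1}).
\end{equation}
\end{theorem}

See Appendix~\ref{app:bvm} for the proof. The network does not appear in the limit.
The same matrix occurs in \eqref{eq:bvm} and \eqref{eq:linear}, so Slutsky's lemma
gives exact asymptotic coverage.

\begin{corollary}[Coverage]\label{cor:cover}
Let $z_\alpha$ be the $1-\alpha$ quantile of the chi-squared law with $d$ degrees of
freedom. Under the assumptions of Theorem~\ref{thm:main}, the set
\[
\big\{\theta:(\theta-\hat\theta^j_t)^T(\hat\Sigma^j_t)^{-1}(\theta-\hat\theta^j_t)\le z_\alpha\big\}
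\]
has $P^j_t$-mass tending to $1-\alpha$ in probability, and it contains $\theta_0$
with probability tending to $1-\alpha$.
\end{corollary}

Coverage holds for every choice of features. The features determine only how large
$I_*$ is. With $\psi^j=0$, each agent tunes one $d\times d$ matrix, and $I_*$ is the
information of the best linear combination of the marginal scores, as in the
centralized method of \citet{Prokhorov}. For independent sources a scalar is enough.

\begin{theorem}[Merging with the Centralized Posterior]\label{thm:scalar}
Let Assumptions~\ref{as:graph}--\ref{as:prior} and \ref{as:groups} hold, and let the
agents use Rule I. Then \eqref{eq:bvm}, \eqref{eq:linear} and the conclusion of
Corollary~\ref{cor:cover} hold. Moreover, let $P^{\mathrm c}_t$ be the Bayes
posterior given the observations of all groups up to time $t$, under any positive,
continuously differentiable prior. Then $\|P^j_t-P^{\mathrm c}_t\|_{\TV}\pto0$ for
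every $j$.
\end{theorem}

\section{Statistical Efficiency}\label{sec:efficiency}

We now compare the agents with a statistician who sees $X_1,\dots,X_t$ and knows all
the marginal models, but not the dependence. An estimator $\tilde\theta_t$ is
\emph{regular} if $\sqrt t(\tilde\theta_t-\theta_t)$ has the same limit law under
$Q_{\theta_t}$, with $\theta_t=\theta_0+x/\sqrt t$, for all $x\in\R^d$ and all joint
models. A loss $L\ge0$ is \emph{bowl-shaped} if its sublevel sets are convex and
symmetric. Write $\bP^\otimes=\bigotimes_j\bP^j_{\theta_0}$.

\begin{theorem}[Efficiency]\label{thm:lower}
Let the assumptions of Theorem~\ref{thm:main} hold, with complete features.
\begin{enumerate}[(a)]
\item Each $\hat\theta^j_t$ is regular.
\item If $\bP^\otimes\ll\bP_0$, there is a joint model with score $g_*$. Hence the
limit law of every regular estimator based on all the data is the convolution of
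$\cN(0,I_*^{-1})$ with some probability measure.
\item Whether or not $\bP^\otimes\ll\bP_0$, every estimator $\tilde\theta_t$ based on
all the data satisfies
\[
\liminf_{t\to\infty}\ \sup_{(\theta,Q)}\ \E_Q\,L\big(\sqrt t(\tilde\theta_t-\theta)\big)
\ge\int L\,d\cN(0,I_*^{-1})
\]
for every $\delta>0$ and every bounded, continuous, bowl-shaped $L$. The supremum is
over pairs such that $Q$ has marginals $\bP^j_\theta$ and
$|\theta-\theta_0|+\|Q-\bP_0\|_{\TV}\le\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The condition in (b) holds whenever the
joint density is positive. In that case \textbf{decentralization has no first-order
statistical cost}: every agent is efficient among centralized regular estimators,
and its belief reports the correct uncertainty.

\section{Extension to Time-Varying Graphs}\label{sec:graphs}

Our theorems use the network only through Assumption~\ref{as:graph}. The next result
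verifies it for random graphs.

\begin{proposition}\label{prop:graphs}
Assumption~\ref{as:graph} holds in each of the following cases, when the random
matrices are independent of the data.
\begin{enumerate}[(a)]
\item Independently over time, $A_t=A$ with probability $\lambda>0$ and $A_t=I$
otherwise, where $A$ is irreducible and aperiodic.
\item $A_t=(1-\epsilon_t)I+\epsilon_t\tilde A_t$ with $\epsilon_t=\frac12t^{-1/8}$,
where the $\tilde A_t$ are i.i.d.\ row-stochastic matrices and $\E\tilde A_1$ is
irreducible.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:graphs} for the proof. Case (a) contains the intermittent
model of \citet{WuUribe}, whose upper bounds change form at $\lambda=2/m$. For fixed
$m$, our limit is the same for every $\lambda>0$. Case (b) covers directed link
failures that the sender cannot detect, broadcast gossip and i.i.d.\
Erd\H{o}s--R\'enyi graphs. Each agent applies the damping $\epsilon_t$ to its own row.
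Damping averages out the randomness in the influence of each observation.

\section{Illustrative Examples}\label{sec:examples}

\subsection{Distributed Detection with Correlated Noise}

Let $X^j_t=\mu^j(\theta_0)+\varepsilon^j_t$, where $\varepsilon_t\sim\cN(0,\Sigma)$
and $\Sigma$ is nonsingular. Agent $j$ knows only $\mu^j$ and $\Sigma_{jj}$. Suppose
that $\mu=(\mu^1,\dots,\mu^m)$ is smooth and injective on $\Theta$, and that its
Jacobian $\dot\mu$ at $\theta_0$ has rank $d$ and no zero row. An instance is the
location of a target in the plane from its distances to three or more noncollinear
sensors placed outside $\Theta$. There every $V^j$ has rank one.

The joint score $\dot\mu^T\Sigma^{-1}\varepsilon$ is a linear combination of the
coordinates of the marginal scores. It therefore equals $g_*$, even for $\psi^j=0$,
and $I_*=\dot\mu^T\Sigma^{-1}\dot\mu$. Compare Theorem~\ref{thm:main} with the
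classical BvM theorem \citep[Theorem~10.1]{vdV}. Under Rule II, every belief merges
in total variation with the posterior of a central Bayesian \emph{who knows}
$\Sigma$.

\subsection{Dependence That Weights Cannot Exploit}\label{sec:nonlinear}

Take two agents with $X^j=\theta_0+\varepsilon^j$ and standard normal
$\varepsilon^j$. Let $f(x)=x1\{|x|\le b\}$, with $b$ chosen so that
$\E f(\varepsilon^1)^2=1/2$. With probability $\delta>0$, the two errors are drawn
independently. Otherwise the second error is $-\varepsilon^1$ if
$|\varepsilon^1|\le b$, and $\varepsilon^1$ if $|\varepsilon^1|>b$. Since
$\bP_0\ge\delta\bP^\otimes$, Assumption~\ref{as:info} holds with
$g=(s^1+s^2)\,d\bP^\otimes/d\bP_0$.

The errors are uncorrelated, so every fixed weighting of the two log-likelihoods has
asymptotic variance at least $1/2$. Now let $u=f(\varepsilon^1)+f(\varepsilon^2)$.
Then $\E u^2=\delta$, and \eqref{eq:intro} gives $\E[ug_*]=1$ for complete features.
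By the Cauchy--Schwarz inequality, $I_*\ge1/\delta$. Rule II therefore has asymptotic
variance at most $\delta$, although neither agent sees a pair of observations.

\section{Discussion and Future Directions}\label{sec:discussion}

In regular models, the inefficiency and miscalibration of the distributed Bayes rule
can be removed by each agent separately. What an agent needs to learn about the
network and the dependence is contained in the path of its own beliefs.

Our limit theorems are pointwise in the true law and hold for fixed $m$. The exponents
in Rule II were chosen to simplify the proof, and we have not studied finite-sample
behavior. It would be useful to know how the time needed for tuning grows with $m$ and
with the mixing time of the graph.

The marginal models must be correct. Under misspecification, changing the evidence
changes the limiting parameter, so the target would have to be fixed by a constraint.

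Finally, one piece of news may reach different agents at different times. The block
sums in \eqref{eq:ruleII} respond to such lagged dependence, but our proof uses
independence over time. That extension is open.

\appendix
\section{Proofs}

We use the elementary Lemmas~\ref{lem:mart}--\ref{lem:laplace} of
Appendix~\ref{app:support}. Martingales refer to the filtration
$\mathcal F_k=\sigma(X_1,\dots,X_k)$. Since we condition on $(A_t)$, the weights
$w^i_k$ are deterministic, and $a^i_n$, $\eta^i_n$, $B^i_n$ are
$\mathcal F_{T_{n-1}}$-measurable.

Bounds of the form $\prec$ may be added and multiplied, by the inequalities of
Minkowski and H\"older. Call an event \emph{negligible} if its probability decays
faster than every power of the block index $n$. If $Y\prec b$, then
$\{|Y|>n^\epsilon b\}$ is negligible for each $\epsilon>0$, by Markov's inequality. The
converse holds when $Y\prec n^C$ and $b\ge n^{-C}$, by H\"older's inequality.

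\subsection{Proofs of Results in Section~\ref{sec:consistency}}\label{app:cons}

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Both $Z$ and $H+\sum_{k,i}w^i_k\eta^i_n\nabla^2\ell^i_{\theta_0}(X^i_k)$ are sums of $t$
martingale differences that are $\prec1$. By Lemma~\ref{lem:mart}, both are $\prec N$.
The third derivatives of the likelihood terms of $\Lambda$ are bounded by
$R_N\sum_{k,i}M^i(X^i_k)\prec N^2$, and the log-priors are Lipschitz. Taylor's formula
and the inequality $2N|v|^2\le|v|+N^2|v|^3$ give \eqref{eq:local}.

Next, subtract conditional means to write
\[
\Lambda(v)=-\sum_{k,i}w^i_k\eta^i_n\,D_{KL}(\bP^i_{\theta_0}\,\|\,\bP^i_{\theta_0+v})
+\mathcal M(v)+O(1),
\]
where $\mathcal M(v)$ is a martingale sum and $\mathcal M(0)=0$. The uniform part of
Lemma~\ref{lem:mart} gives $\sup|\nabla\mathcal M|\prec N$. By Lemma~\ref{lem:weights},
$\sum_kw^i_k\eta^i_n\ge\pi_it/2$ for all $i$ and all large $t$. With
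Lemma~\ref{lem:model}, we obtain
$\Lambda(v)\le-2cN^2|v|^2+\sup|\nabla\mathcal M|\,|v|+O(1)$. Completing the square gives
\eqref{eq:global}. The finitely many remaining $t$ are absorbed in $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $\bar\omega^i_k=\E[\omega^i_k\mid\mathcal F_{k-1}]$. By Lemmas~\ref{lem:mart} and
\ref{lem:model},
\[
\sup_\theta\Big|\sum_{k,i}w^i_k(\omega^i_k-\bar\omega^i_k)(\theta)\Big|
\prec\Big(\sum_{n\le N}nr_n^2\Big)^{1/2}\asymp N^{1/10}.
\]
Dropping indices, we have
\[
\bar\omega(\theta_0+v)=\chi\Big(\frac{v-e}{r}\Big)(v-e)^TB
\Big\{\bP_0\phi_a-\tfrac12\Gamma_a(v-e)\Big\}.
\]
The term with $\bP_0\phi_a$ is at most $CRr|e|$ in absolute value. Replacing $\Gamma_a$
by $\Gamma$ costs at most $CRr^2|e|$. The function $v\mapsto\chi(v/r)v^TJv$ is
$CRr$-Lipschitz on $\R^d$. Hence, for all $v$,
\[
\big|\bar\omega^i_k(\theta_0+v)+\tfrac12\chi(v/r_n)v^TJ^i_nv\big|\le CR_nr_n|e^i_n|.
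\]
The sum of these errors is $\prec\sum_{n\le N}nr_nn^{-\gamma}\asymp N^{11/10-\gamma}$.
Since $\gamma\le1$, this proves \eqref{eq:K}. The quadratic sum in \eqref{eq:K} is at
most $CR_N\sum_{n\le N}nr_n^2\prec N^{1/5}$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
\emph{Step 1: a rough bound.} For $0<\beta\le1$, let $\tilde P$ be the law on
$\Theta-\theta_0$ with density proportional to $\exp\{\beta(\Lambda+K)\}$. By
\eqref{eq:local}, the supremum of $|\Lambda|$ over a ball of radius $c/N$ around $0$ is
$\prec1$. This bounds the normalizing constant from below. By \eqref{eq:global}, the
density of $\tilde P$ is therefore at most
\[
CN^d\exp\big\{\beta\,(2\sup|K|+\zeta'-cN^2|v|^2)\big\}
\]
for some $0\le\zeta'\prec1$. As $\Theta$ is bounded,
\begin{equation}\label{eq:rough}
\tilde P(|v|>\rho)\le CN^{-2},\qquad\text{where}\quad
\rho^2=\frac{2\sup|K|+\zeta'+(d+2)\beta^{-1}\log N}{cN^2}.
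\end{equation}
Take $t=T_N$, with $\beta=1$ under Rule I and $\beta=\beta_{N+1}$ under Rule II. The mean
of $\tilde P$ is then $e^j_{N+1}$, so $|e^j_{N+1}|\le\rho+CN^{-2}$. Under Rule I we have
$K=0$, and the lemma follows. Under Rule II, Lemma~\ref{lem:corr} applies with
$\gamma=0$. It gives $\sup|K|\prec N^{11/10}$, and hence $e^j_n\prec n^{-9/20}$ for all
$j$.

\emph{Step 2: improving the exponent.} Suppose that $e^i_n\prec n^{-\gamma}$ for all $i$,
where $9/20\le\gamma\le1$. Then $\sup|K|\prec N^{13/20}$, so $\rho\prec N^{-3/5}$. Put
$\bar s=\sum_i\pi_is^i$. By Lemmas~\ref{lem:mart} and \ref{lem:weights},
\begin{equation}\label{eq:HZ}
H=tV+O(N^{2-2\kappa}),\qquad Z=\sum_{k\le t}\bar s(X_k)+O_\prec(N^{1-\kappa}).
\end{equation}
In particular, for large $N$ the matrix $H$ is invertible and $H^{-1}Z\prec N^{-1}$.

We compare $\tilde P$ with $\cN(H^{-1}Z,(\beta H)^{-1})$, whose standard deviations are
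of order $N^{-3/5}$. Fix a small $\epsilon>0$ and put $\rho'=N^{-3/5+\epsilon}$. Outside
a negligible event, the integral of $1+|v|$ over $\{|v|>\rho'\}$ is $O(N^{-2})$ under both
laws. By \eqref{eq:local}, on $\{|v|\le\rho'\}$ their log-densities differ by a constant
plus an error of at most
\[
\Delta=\beta\big\{\sup|K|+\zeta(\rho'+N^2\rho'^3)\big\}
\prec N^{3/10-\gamma}+N^{-3/5+3\epsilon}.
\]
The two laws conditioned on this ball are thus within $2\Delta$ in total variation. So the
unconditional means differ by at most $4\rho'\Delta+CN^{-2}$. Since $\epsilon$ is
arbitrary,
\begin{equation}\label{eq:boot}
e^j_{N+1}-H^{-1}Z\prec N^{-3/10-\gamma}+N^{-6/5}.
\end{equation}
Thus $\gamma$ may be replaced by $\min(1,\gamma+3/10)$. Two applications lead from $9/20$
to $1$. For $\gamma=1$, \eqref{eq:HZ} and \eqref{eq:boot} give the second claim, with
$\bar e_1=0$ and $\bar e_{N+1}=(T_NV)^{-1}\sum_{k\le T_N}\bar s(X_k)$.
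\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By Lemmas~\ref{lem:corr} and \ref{lem:anchor}, $\sup|K|\prec N^{1/5}$. Now
\eqref{eq:rough} with $\beta=1$ shows that the integral is
$\prec N^{-9/10}\asymp t^{-9/20}$. The Borel--Cantelli lemma gives almost sure
convergence.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:bvm}}\label{app:bvm}

By \eqref{eq:local} and \eqref{eq:global}, and because $N^2r_N^3\to0$ and
$N^2r_N^2\to\infty$ at polynomial rates,
\begin{equation}\label{eq:split}
\begin{aligned}
\Lambda(v)&=v^TZ-\tfrac12v^THv+o_P(1)&&\text{uniformly for }|v|\le r_N/2,\\
\Lambda(v)&\le-cN^2|v|^2&&\text{for all }|v|>r_N/2,\text{ with probability tending to }1.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
The proof of Lemma~\ref{lem:lik} applies to fixed rates, and $K=0$. As in \eqref{eq:HZ},
$H=tV_\eta+o(N^2)$ and $Z=\sum_{k,i}\pi_i\eta^is^i(X^i_k)+o_P(N)$. Apply
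\eqref{eq:split}, Lemma~\ref{lem:laplace} and the central limit theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:echo}]
We give the proof for Rule II and list the changes for Rule I at the end.

\emph{Step 1: what an agent measures.} Let $a=a^j_n$. Iterating \eqref{eq:rule} over
block $n$ gives
\[
y^j_n=b^j_n+\sum_{k\in\cT_n}\Big\{\sum_i[\Phi_{T_n,k}]_{ji}\nabla h^i_k(a)-s^j_a(X^j_k)\Big\},
\]
where
\[
b^j_n=\sum_i[\Phi_{T_n,T_{n-1}}]_{ji}
\big\{\nabla\log p^i_{T_{n-1}}(a)-\nabla\log p^j_{T_{n-1}}(a)\big\}.
\]
The vector $b^j_n$ is $\mathcal F_{T_{n-1}}$-measurable. By \eqref{eq:unroll} and
Lemmas~\ref{lem:weights} and \ref{lem:model},
\[
|b^j_n|\le2\sum_{k=0}^{T_{n-1}}\tau(\Phi_{T_{n-1},k})\max_i\sup|\nabla h^i_k|\prec n^{1/2}.
\]

By Lemma~\ref{lem:anchor}, outside a negligible event all anchors of block $n$ are at
distance less than $r_n$ from one another. Every cutoff then equals $1$ near $a$, and
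Lemma~\ref{lem:model} gives
\[
|\nabla h^i_k(a)-f^i_n(X^i_k)|\le CR_nM^i(X^i_k)\max_l|e^l_n|.
\]
The left side is always at most $CR_nM^i(X^i_k)$, so it is $\prec n^{-1}$. Likewise
$(\phi^j_a-\phi^j)(X^j_k)\prec n^{-1}$, and this includes the score coordinates. Over the
block these errors add up to $O_\prec(1)$. The variables $f^i_n(X^i_k)$ are martingale
differences. By Lemmas~\ref{lem:mart} and \ref{lem:weights}, replacing their coefficients
$[\Phi_{T_n,k}]_{ji}$ by $\pi_i$ costs $O_\prec(n^{1/2-\kappa})$. Therefore
\[
y^j_n=b^j_n+\sum_{k\in\cT_n}(g_n-s^j)(X_k)+O_\prec(n^{1/2-\kappa}),\qquad
\sum_{k\in\cT_n}\phi^j_a(X^j_k)=\sum_{k\in\cT_n}\phi^j(X^j_k)+O_\prec(1).
\]

Given $\mathcal F_{T_{n-1}}$, the two sums on the right have centered terms that are
i.i.d.\ over $k$. Both are $\prec n^{1/2}$, and the product of $b^j_n$ with the second has
conditional mean zero. Put $G^j_n=n^{-1}y^j_n\sum_{k\in\cT_n}\phi^j_a(X^j_k)^T$. It
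follows that $G^j_n\prec1$ and
\begin{equation}\label{eq:grad}
\E[G^j_n\mid\mathcal F_{T_{n-1}}]
=\bP_0\big[(g_n-s^j)(\phi^j)^T\big]+O_\prec(n^{-\kappa})
=\bP_0\big[(g_n-g_*)(\phi^j)^T\big]+O_\prec(n^{-\kappa}).
\end{equation}
The last equality is \eqref{eq:orth}.

\emph{Step 2: descent.} Fix $\epsilon>0$. We have $g_*\in\cS^d$ and $\pi_j>0$, and $s^j$
is part of $\phi^j$. So there are deterministic matrices $B^j_\circ$ of finite norm such
that $g_\circ=\sum_j\pi_j(s^j+B^j_\circ\phi^j)$ satisfies
$\bP_0|g_\circ-g_*|^2\le\epsilon$. Choose $n_0$ with $R_{n_0}\ge\max_j|B^j_\circ|$, and
put $W_n=\sum_j\pi_j|B^j_n-B^j_\circ|^2$. Projection on a ball does not increase the
distance to a point of that ball. Hence, for $n\ge n_0$,
\[
W_{n+1}\le W_n-2n^{-1/2}\sum_j\pi_j\langle G^j_n,B^j_n-B^j_\circ\rangle
+n^{-1}\sum_j\pi_j|G^j_n|^2 .
\]
The weights $\pi_j$ in $W_n$ are the same as those in $g_n$. Therefore
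\begin{align*}
2\sum_j\pi_j\big\langle\bP_0[(g_n-g_*)(\phi^j)^T],\,B^j_n-B^j_\circ\big\rangle
&=2\,\bP_0\big[(g_n-g_*)^T(g_n-g_\circ)\big]\\
&=D_n^2+\bP_0|g_n-g_\circ|^2-\bP_0|g_\circ-g_*|^2\ \ge\ D_n^2-\epsilon .
\end{align*}
Take expectations, and use \eqref{eq:grad} and $|B^j_n-B^j_\circ|\le2R_n$. This gives
\[
\E D_n^2\le\epsilon+\sqrt n\,(\E W_n-\E W_{n+1})+Cn^{-\kappa/2}.
\]
Summation by parts yields
$\sum_{n=n_0}^N\sqrt n(\E W_n-\E W_{n+1})\le4\sqrt NR_N^2=o(N)$. Thus
$\limsup_NN^{-1}\sum_{n\le N}\E D_n^2\le\epsilon$, and $\epsilon$ is arbitrary.

For Rule I, replace $\phi^j$ by $s^j$ and $G^j_n$ by its trace. Let $1/\eta^j_\circ$ be
the sum of $\pi_i$ over the group of $j$, and put
$W_n=\sum_j\pi_j(\eta^j_n-\eta^j_\circ)^2$. Then $\eta^j_\circ\ge1$ and
$g_\circ=\sum_j\pi_j\eta^j_\circ s^j=g_*$. Both steps go through, with no cutoff to
consider.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
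We verify the conditions of Lemma~\ref{lem:laplace} for $U(v)=\Lambda(v)+K(v)-K(0)$, with
$\cI=I_*$ and $\Delta_t=t^{-1/2}\sum_{k\le t}g_*(X_k)$. Write $\sym J=(J+J^T)/2$ and
$\skw J=(J-J^T)/2$. By Lemma~\ref{lem:echo} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Dsum}
\sum_{n\le N}\E D_n^2=o(N),\qquad\sum_{n\le N}(\E D_n^2)^{1/2}=o(N).
\end{equation}

\emph{Step 1: the curvature.} Put $\bar J_n=\sum_i\pi_iJ^i_n$. Since $f^i_n$ is a linear
function of $\phi^i$, \eqref{eq:orth} gives
\begin{equation}\label{eq:curv}
\bP_0[g_ng_*^T]=\sum_i\pi_i\,\bP_0\big[f^i_n(s^i)^T\big].
\end{equation}
The right side is $V+\bar J_n$. Hence $|\bar J_n-(I_*-V)|\le CD_n$, and in particular
$|\skw\bar J_n|\le CD_n$. By Lemma~\ref{lem:weights} and \eqref{eq:Dsum},
\begin{equation}\label{eq:curvsum}
\sum_{k\le t}\Big|\sum_iw^i_kJ^i_n-(I_*-V)\Big|
\le CR_NN^{2-2\kappa}+C\sum_{n\le N}nD_n=o_P(N^2).
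\end{equation}

\emph{Step 2: the score.} By Lemmas~\ref{lem:mart} and \ref{lem:weights},
$\sum_{k,i}(w^i_k-\pi_i)f^i_n(X^i_k)\prec N^{1-\kappa}$. By orthogonality of martingale
differences, $\E|\sum_{k\le t}(g_n-g_*)(X_k)|^2\le\sum_{n\le N}n\,\E D_n^2=o(N^2)$. Thus
\begin{equation}\label{eq:score}
\sum_{k,i}w^i_kf^i_n(X^i_k)=\sqrt t\,\Delta_t+o_P(N).
\end{equation}

\emph{Step 3: the region $|v|\le r_N/2$.} If $|e^i_n|\le r_n/2$, the cutoff of agent $i$
in block $n\le N$ equals $1$ on this region. By Lemma~\ref{lem:anchor} and the
Borel--Cantelli lemma, almost surely only finitely many pairs $(i,n)$ fail this
condition. Removing their cutoffs changes $K(v)-K(0)$ by at most $|v|$ times a finite
random constant that does not depend on $t$. Expanding \eqref{eq:omega} without cutoffs
gives, uniformly on the region,
\[
K(v)-K(0)=v^TZ'-\tfrac12v^TH'v+o_P(1).
\]
Here, with $a=a^i_n$,
\[
Z'=\sum_{k,i}w^i_k\big\{B^i_n\phi^i_a(X^i_k)+\sym(B^i_n\Gamma^i_a)\,e^i_n\big\},\qquad
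H'=\sum_{k,i}w^i_k\sym(B^i_n\Gamma^i_a).
\]
We have $B^i_n\Gamma^i_a-J^i_n\prec n^{-1}$ and $H=tV+o(N^2)$. So \eqref{eq:curvsum}
gives $H+H'=tI_*+o_P(N^2)$.

By Lemmas~\ref{lem:anchor} and \ref{lem:model}, the variable
$B^i_n(\phi^i_a-\phi^i)(X^i_k)$ is $\prec n^{-1}$, and its conditional mean is
$-J^i_ne^i_n+O_\prec(n^{-2})$. Since $\sum_{n\le N}n\cdot n^{-2}\prec1$,
Lemma~\ref{lem:mart} yields
\[
Z+Z'=\sum_{k,i}w^i_kf^i_n(X^i_k)-\sum_{k,i}w^i_k(\skw J^i_n)\,e^i_n+O_\prec(1).
\]
The matrices $\skw J^i_n$ need not be small, but they cancel across agents. In the second
sum, replacing $w^i_k$ by $\pi_i$ and then $e^i_n$ by $\bar e_n$ costs
$O_\prec(N^{1-\kappa})$, by Lemmas~\ref{lem:weights} and \ref{lem:anchor}. What remains is
$\sum_{k\le t}(\skw\bar J_n)\bar e_n$. Its expected norm is at most
\[
C\sum_{n\le N}n\,(\E D_n^2)^{1/2}(\E|\bar e_n|^2)^{1/2}
\le C\sum_{n\le N}(\E D_n^2)^{1/2}=o(N).
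\]
With \eqref{eq:score}, we get $Z+Z'=\sqrt t\,\Delta_t+o_P(N)$. Together with
\eqref{eq:split}, this proves condition (i).

\emph{Step 4: the region $|v|>r_N/2$.} Apply \eqref{eq:K} with $\gamma=1$. At $v=0$ it
gives $K(0)\prec N^{1/10}$. For general $v$, use \eqref{eq:curvsum}, the bounds
$0\le\chi\le1$, and the fact that $I_*-V\succeq0$ by \eqref{eq:dominate}. Uniformly in $v$,
\[
K(v)-K(0)\le o_P(N^2)\,|v|^2+O_\prec(N^{1/10}).
\]
On this region $N^2|v|^2\ge N^{1/5}/4$, so the right side is $o_P(1)N^2|v|^2$. Together
with \eqref{eq:split}, this proves condition (ii).

Lemma~\ref{lem:laplace} and the central limit theorem now give \eqref{eq:bvm} and
\eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Here $K=0$. Step 2 above gives $Z=\sqrt t\,\Delta_t+o_P(N)$. The right side of
\eqref{eq:curv} is now $\sum_i\pi_i\eta^i_nV^i$, so the argument for \eqref{eq:curvsum}
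gives $H=tI_*+o_P(N^2)$. By \eqref{eq:split}, Lemma~\ref{lem:laplace} applies to $P^j_t$
with $\cI=I_*$.

The proof of Lemma~\ref{lem:lik} also applies to the centralized log-posterior, which
gives unit weight to one agent from each group. For it, $Z=\sqrt t\,\Delta_t$ and
$H=tI_*$ exactly. So $P^{\mathrm c}_t$ and $P^j_t$ have the same Gaussian approximation.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:efficiency}}\label{app:lower}

We use two theorems of H\'ajek and Le Cam \citep[Theorems~8.8 and 8.11]{vdV}. Consider a
family that is differentiable in quadratic mean at $\theta_0$ with nonsingular
information $\cI$. The limit law of a regular estimator is a convolution with
$\cN(0,\cI^{-1})$. For any estimator and any bowl-shaped $L$, the maximal risk over any
neighborhood of $\theta_0$ has lower limit at least $\int L\,d\cN(0,\cI^{-1})$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
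(a) The score $g$ of any joint model satisfies Assumption~\ref{as:info}. Its projection is
$g_*$, so $\bP_0[g_*g^T]=I_*$. By \eqref{eq:linear} and Le Cam's third lemma,
$\sqrt t(\hat\theta^j_t-\theta_0)\dto\cN(x,I_*^{-1})$ under $Q_{\theta_0+x/\sqrt t}$.

(b) Let $g$ be any function as in Assumption~\ref{as:info}. We construct a joint model
with score $g$. By completeness, $g=g_*$ is an admissible choice. Put
\[
u^j=\nabla^2\ell^j_{\theta_0}+s^j(s^j)^T,\qquad
\Xi=\frac{d\bP^\otimes}{d\bP_0}\sum_ju^j,\qquad
F_v=1+v^Tg+\tfrac12v^T\Xi v .
\]
Then $\Xi\in L^1(\bP_0)$ and $\bP^j_{\theta_0}u^j=0$. The signed measure $F_v\bP_0$ has
total mass one, and its $j$th marginal is
$(1+v^Ts^j+\frac12v^Tu^jv)\bP^j_{\theta_0}$. By Taylor's formula for the density, this
marginal is within $O(|v|^3)$ of $\bP^j_{\theta_0+v}$ in total variation.

For real $a$ and $b$,
\[
(1+a+b)_-\le4a^21_{\{|a|>1/2\}}+2|b|1_{\{|b|>1/2\}},\qquad
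\big(\sqrt{(1+a+b)_+}-1\big)^2\le2a^2+2|b|.
\]
Take $a=v^Tg$ and $b=\frac12v^T\Xi v$. Dominated convergence, with dominating function
$C(|g|^2+|\Xi|)$, gives
\[
\bP_0(F_v)_-=o(|v|^2),\qquad
\bP_0\big(\sqrt{(F_v)_+}-1-\tfrac12v^Tg\big)^2=o(|v|^2).
\]
So the probability measures $\tilde Q_v\propto(F_v)_+\bP_0$ are differentiable in
quadratic mean at $v=0$ with score $g$. Their marginals $\tilde Q^j_v$ are within
$o(|v|^2)$ of $\bP^j_{\theta_0+v}$ in total variation.

It remains to correct the marginals. Draw $X\sim\tilde Q_v$, and change each $X^j$
according to a maximal coupling of $\tilde Q^j_v$ and $\bP^j_{\theta_0+v}$. The resulting
law $Q_{\theta_0+v}$ has the required marginals and is within $o(|v|^2)$ of $\tilde Q_v$ in
total variation. Their Hellinger distance is then $o(|v|)$, so $(Q_\theta)$ is a joint
model with score $g$. Take $g=g_*$ and apply the convolution theorem.

(c) For $0<\epsilon<\min(1,\delta/2)$, the law
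$\bP_\epsilon=(1-\epsilon)\bP_0+\epsilon\bP^\otimes$ has the same marginals as $\bP_0$ and
dominates $\bP^\otimes$. Define $g_\epsilon$ by
\[
g_\epsilon\,\bP_\epsilon=(1-\epsilon)\,g_*\,\bP_0+\epsilon\Big(\sum_js^j\Big)\bP^\otimes .
\]
Under $\bP_\epsilon$ we have $\E[g_\epsilon\mid X^j]=s^j$. By Jensen's inequality,
\[
V\preceq\bP_\epsilon[g_\epsilon g_\epsilon^T]\preceq
I_\epsilon:=(1-\epsilon)I_*+\epsilon\sum_jV^j .
\]
The construction in (b) gives a family through $\bP_\epsilon$ with score $g_\epsilon$. For
$\theta$ near $\theta_0$, its members are admissible in the supremum. By the minimax
theorem and Anderson's lemma, the lower limit is at least
$\int L\,d\cN(0,I_\epsilon^{-1})$. Let $\epsilon\to0$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:graphs}}\label{app:graphs}

\begin{proof}[Proof of Proposition~\ref{prop:graphs}]
Multiplying $\Phi$ on the left by a stochastic matrix does not increase
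$\|\Phi-\ones\pi^T\|_\infty$. So it suffices to consider $t=k+\lceil k^{1/4}\rceil$.

(a) Let $\pi$ be the stationary vector of $A$. By Hoeffding's inequality and the
Borel--Cantelli lemma, almost surely $\Phi_{t,k}$ contains at least $\lambda k^{1/4}/2$
factors $A$ for all large $k$. The powers of $A$ converge geometrically to $\ones\pi^T$.

(b) The matrix $\bar A=(I+\E\tilde A_1)/2$ is irreducible and aperiodic. Let $\pi$ be its
stationary vector. On the invariant subspace $\{x:\pi^Tx=0\}$, choose a norm in which
$\bar A$ has operator norm $\varrho<1$. On that subspace,
$\E A_l=(1-2\epsilon_l)I+2\epsilon_l\bar A$ has norm at most $1-2\epsilon_l(1-\varrho)$.
Hence $\bar\Phi_{l,k}=\E\Phi_{l,k}$ satisfies
\[
\|\bar\Phi_{l,k}-\ones\pi^T\|_\infty\le C\exp\{-c(l-k)k^{-1/8}\},\qquad k\le l\le t .
\]
Telescoping, and using $(A_l-\E A_l)\ones=0$, we get
\[
\Phi_{t,k}-\bar\Phi_{t,k}
=\sum_{l=k+1}^t\Phi_{t,l}(A_l-\E A_l)(\bar\Phi_{l-1,k}-\ones\pi^T).
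\]
Read from $l=t$ downward, the terms are martingale differences. They have deterministic
bounds whose squares sum to at most $Ck^{-1/8}$. By Azuma's inequality,
$\|\Phi_{t,k}-\bar\Phi_{t,k}\|_\infty>k^{-1/20}$ has probability at most
$C\exp(-ck^{1/40})$. The Borel--Cantelli lemma gives the claim with $\kappa=1/20$.
\end{proof}

\section{Supporting Results}\label{app:support}

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_t$ be martingale differences in a separable Hilbert space, with
$\xi_k\prec b_k$. Then $\sum_k\xi_k\prec(\sum_kb_k^2)^{1/2}$. Suppose that they depend on
$\theta\in\Theta$, that $\sup_\theta|\xi_k|\prec b_k$, and that their Lipschitz constants
are $\prec1$. Then $\sup_\theta|\sum_k\xi_k|\prec1+(\sum_kb_k^2)^{1/2}$.
\end{lemma}

\begin{proof}
For $q\ge2$, the inequalities of Burkholder and Minkowski give
$\|\sum_k\xi_k\|_q^2\le C_q\sum_k\|\xi_k\|_q^2$. For the second claim, take a $1/t$-net of
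$\Theta$ with $O(t^d)$ points. Maximizing over the net costs a factor $O(t^{d/q})$ in $L^q$,
and $q$ may be taken arbitrarily large. Moving to the nearest net point changes the sum by
$O_\prec(1)$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let Assumption~\ref{as:graph} hold, and let
$\tau(\Phi)=\frac12\max_{i,i'}\sum_l|\Phi_{il}-\Phi_{i'l}|$. For $t$ in block $N$,
\[
\sum_{k,i}|w^i_k-\pi_i|\le CN^{2-2\kappa},\qquad
\sum_{k,i}\frac{|w^i_k-\pi_i|}{n}\le CN^{1-2\kappa},\qquad
\sum_{k=0}^t\tau(\Phi_{t,k})\le CN^{1/2}.
\]
The terms with $k\in\cT_N$ contribute at most $CN^{1-2\kappa}$ to the first sum. The bounds
on the first sum also hold with squared terms.
\end{lemma}

\begin{proof}
We have $|w^i_k-\pi_i|\le1$ and $|w^i_k-\pi_i|\le Ck^{-\kappa}+1\{k>t-t^{1/4}\}$. Since
$k\asymp n^2$, summation gives all the claims about $w$. The Dobrushin coefficient $\tau$ is
submultiplicative and at most one. Let $l=\lceil t^{1/4}\rceil$. For large $t$, every
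product $\Phi_{k+l,k}$ with $t/2\le k\le t-l$ has $\tau\le1/2$. Hence
$\tau(\Phi_{t,k})\le2^{-\lfloor\min(t-k,\,t/2)/l\rfloor}$, and the sum over $k$ is $O(l)$.
\end{proof}

\begin{lemma}\label{lem:model}
Let Assumption~\ref{as:reg} hold. For $a\in\Theta$ and $e=a-\theta_0$, we have
$\bP^j_a\phi^j_a=0$, $\bP^j_{\theta_0}\nabla^2\ell^j_{\theta_0}=-V^j$, and
\[
|\phi^j_a|\le3M^j,\qquad|\phi^j_a-\phi^j|\le CM^j|e|,\qquad
|\Gamma^j_a-\Gamma^j|\le C|e|,\qquad|\bP_0\phi^j_a+\Gamma^je|\le C|e|^2 .
\]
Also $\sum_jD_{KL}(\bP^j_{\theta_0}\,\|\,\bP^j_a)\ge c|e|^2$. For $k\in\cT_n$,
\[
\sup|\omega^j_k|\le CR_nr_nM^j(X^j_k),\qquad
\sup|\nabla\omega^j_k|+\sup|\nabla h^j_k|\le CR_nM^j(X^j_k).
\]
\end{lemma}

\begin{proof}
The first three derivatives of the density $\exp\ell^j_\theta$ are bounded by
$C(M^j)^3\exp\ell^j_\theta$. By Fubini's theorem, its Taylor expansions with integral
remainder may be integrated against any function $u$ that is bounded by a multiple of a
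power of $M^j$. In particular,
\[
\bP^j_\theta u=\bP^j_au+\bP^j_a[u\,(s^j_a)^T](\theta-a)+O(|\theta-a|^2).
\]
Taking $u=1$, here and in the expansion of the next order, gives the two identities. Taking
$u=\psi^j$, $u=\phi^j(s^j)^T$ and $u=\phi^j_a$, and using $|s^j_a-s^j|\le M^j|e|$, gives the
bounds on $\phi^j_a$ and $\Gamma^j_a$. The sum of the divergences is continuous in $a$, is
positive for $e\ne0$, and equals $\frac12e^T(\sum_jV^j)e+O(|e|^3)$. Compactness gives its
lower bound. The last two bounds follow from \eqref{eq:omega}, because
$|\theta-a|\le2r_n\le2$ on the support of the cutoff.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $P_t$ be a random law on $\Theta$ with density proportional to $\exp U(\theta-\theta_0)$.
Let $\Delta_t=O_P(1)$, and let $\cI$ be a fixed positive definite matrix. Suppose that
\begin{enumerate}[(i)]
\item $|U(v)-\sqrt t\,v^T\Delta_t+\frac t2v^T\cI v|\le o_P(1)(1+t|v|^2)$, uniformly for
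$|v|\le r_N/2$;
\item with probability tending to one, $U(v)\le-cN^2|v|^2$ for all $|v|>r_N/2$.
\end{enumerate}
Then the mean $\hat\theta_t$ and covariance $\hat\Sigma_t$ of $P_t$ satisfy
\[
\sqrt t(\hat\theta_t-\theta_0)=\cI^{-1}\Delta_t+o_P(1),\qquad t\hat\Sigma_t\pto\cI^{-1},\qquad
\|P_t-\cN(\hat\theta_t,(t\cI)^{-1})\|_{\TV}\pto0 .
\]
\end{lemma}

\begin{proof}
Put $x=\sqrt t\,v$, and set $U=-\infty$ outside $\Theta-\theta_0$. We claim that
\[
\int(1+|x|^2)\,\Big|\exp U(x/\sqrt t)-\exp\big(x^T\Delta_t-\tfrac12x^T\cI x\big)\Big|\,dx\pto0 .
\]
On the ball $|x|\le\sqrt t\,r_N/2$, condition (i) bounds the integrand by
$o_P(1)\exp(-c|x|^2)$, with probability tending to one. The radius of this ball is of order
$N^{1/10}$, so the Gaussian term contributes $o_P(1)$ outside it. By (ii), with probability
tending to one, the other term contributes at most $Ct^{1+d/2}\exp(-cN^{1/5})$ there. This
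proves the claim. The integral of the Gaussian term is bounded below, so the claim persists
after both terms are normalized. Thus the law of $x$ approaches
$\cN(\cI^{-1}\Delta_t,\cI^{-1})$ in total variation, together with its first two moments.
\end{proof}

\end{document}
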